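# Spectral Recovery and Its Limits in Nonlinear Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a system of $n$ interacting units must be observed before the spectrum of its unknown network can be estimated. The network may be dense and directed, each link may carry its own unknown nonlinear response, and shocks may be dependent across units. For contracting systems observed over $T$ periods, eigenvalue dispersion, network multipliers and other spectral averages can be estimated uniformly consistently if and only if $T\ge n^{1-o(1)}$. They are therefore recoverable from some panels with $T/n\to0$, in which no estimator of the network improves on the zero matrix in the worst case. The condition remains necessary for linear directed networks with independent standard normal shocks.

For linear Gaussian systems we also find the exact limiting minimax risk. When $T=n^\alpha$ it is a step function of $\alpha$, with jumps at $1/3,1/2,3/5,\dots$ and heights given by Chebyshev polynomials. The parametric rate $(nT)^{-1/2}$ is reached when $T$ is a large constant multiple of $n$. In linear systems, the threshold is unaffected by up to $n^{1-\eta}$ latent common shocks with unrestricted dynamics.

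## 1 Introduction

The response of an economy to a shock often depends on a network that the econometrician does not see (Acemoglu et al., 2012). Supply relationships, interbank exposures and peer influences are rarely recorded in full. What is available is a panel of outcomes for $n$ units over $T$ periods, often with $T<n$. Such a panel cannot reveal $n^2$ unrestricted links. However, many measures of amplification and persistence depend on the links only through eigenvalues.

Vallarino (2026) argues that the spectrum is the object of interest in nonlinear dynamic networks, and reads his simulations as showing that it is learned earlier than the links. This raises a basic question. Can the spectrum be estimated from a panel too short to estimate the network, and how short can that panel be?

Existing results do not answer it. Estimators of a large interaction matrix rely on sparsity (Basu and Michailidis, 2015; Zhou and Raskutti, 2019; de Paula et al., 2025) or need $T/n\to\infty$ (Simchowitz et al., 2018). Random matrix methods estimate the spectral distribution of the coefficients of a linear process when $T$ is proportional to $n$ (Namdari et al., 2025, building on Liu et al., 2015). They assume that the coefficients and the shock covariance share an orthonormal eigenbasis, which excludes general directed networks.

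The closest results concern independent observations. Kong and Valiant (2017), building on Li et al. (2014), show that the $m$th spectral moment of a covariance matrix has sample complexity of order $n^{1-2/m}$. Kong and Valiant (2018) approximate an inverse covariance by polynomials to estimate the unexplained variance of a linear regression, and obtain upper and lower bounds with a sample size exponent of the same form as ours. The exponents $1-2/m$ also mark transitions of the Wishart law (Chételat and Wells, 2019). Fanizza et al. (2026) compare spectrum estimation with full recovery for quantum states.

The network problem has additional difficulties. In a linear model the propagation operator is a ratio of two noncommuting autocovariance matrices. In a nonlinear model it also depends on up to $n^2$ unknown functions. The data form one dependent trajectory, and a lower bound must conceal the spectrum at every lag at once.

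Our first contribution is the threshold for the nonlinear model (Theorem 5.4). Spectral averages are uniformly consistently estimable exactly when
$$\liminf_{n\to\infty}\frac{\log T}{\log n}\ge1. \tag{1.1}$$
A small fixed accuracy $\epsilon$ costs $n^{1-\Theta(1/\log(1/\epsilon))}$ periods. No sparsity, symmetry or functional form is assumed for the links.

Our second contribution is to show that direction alone makes the problem hard (Theorem 4.1). With independent standard normal shocks, each spectral moment of an undirected linear network can be estimated from a bounded number of periods. For directed networks, (1.1) is necessary.

Our third contribution is the exact risk in the linear Gaussian model (Theorem 6.3). Suppose the state covariance has eigenvalues in $[1,\kappa]$ and $T=n^\alpha$, with $1-2/m<\alpha<1-2/(m+1)$. In the limit, the minimax risk is the risk without data multiplied by
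$$e_m=\frac{2}{q^m+q^{-m}},\qquad q=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1.2}$$

Our fourth contribution is a modification of the linear estimator that tolerates many strong latent common shocks (Theorem 7.1).

Several tools are borrowed. Traces of products of independent estimates, and polynomial approximation of an inverse, come from Kong and Valiant. Matching moments against polynomial approximation goes back to Lepski et al. (1999), and Wu and Yang (2019) use the same Chebyshev problem for support size. The second moment calculation in Lemma 3.2 is the hidden direction calculation of Diakonikolas et al. (2017). Blocking follows Yu (1994). Guo and Zhang (2022) prove an inequality like (5.2) for Gaussian copulas. No theorem of Vallarino (2026) is used.

Section 2 sets out the model and Section 3 treats observational equivalence in short panels. Section 4 proves the lower bounds. Section 5 constructs the semiparametric estimator. Section 6 gives the exact linear risk, Section 7 adds common shocks, and Section 8 concludes.

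## 2 General Nonlinear Network Model

### 2.1 Setup

We observe $z_1,\dots,z_T\in\mathbb R^n$ generated by
$$z_{t+1}=F(z_t)+\varepsilon_t,\qquad F(x)=\sum_{j=1}^nF_j(x_j), \tag{2.1}$$
where the maps $F_j:\mathbb R\to\mathbb R^n$ are unknown and continuously differentiable. The $i$th coordinate of $F_j$ is the response of unit $i$ to unit $j$. The effective interaction operator is the mean Jacobian
$$B=E[\nabla F(z_t)].$$
The model in Section 4 of Vallarino (2026) is the case $F(x)=(1-\delta)x+Af(x)$, with $f$ acting componentwise. There $B=(1-\delta)I+A\,\mathrm{diag}(Ef_j'(z_{jt}))$.

### 2.2 Regularity conditions

Fix known constants $r\in(0,1)$ and $\kappa>1$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 2.1.** $\|\nabla F(x)\|\le r$ for all $x$.

**Assumption 2.2.** $\varepsilon_t=\xi_t+\Upsilon(\zeta_t)$, where all $\xi_t,\zeta_t$ are independent $N(0,I_n)$ vectors and $\Upsilon$ is an unknown $\sqrt{\kappa-1}$-Lipschitz map.

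**Assumption 2.3.** The process is the stationary solution of (2.1), and $|Ez_{jt}|\le\kappa$ for all $j$.

Assumption 2.2 includes Gaussian shocks with any covariance $I\preceq\Omega\preceq\kappa I$. We use three classes of models.

- $\mathcal N_n$ consists of all systems satisfying Assumptions 2.1–2.3.
- $\mathcal I_n\subset\mathcal N_n$ consists of the linear systems $z_{t+1}=Bz_t+\xi_t$ with $\|B\|\le r$.
- $\mathcal L_n$ consists of the centered stationary Gaussian autoregressions $z_{t+1}=Bz_t+\varepsilon_t$ with $\|B\|\le r$ and $I\preceq\Gamma_0\preceq\kappa I$, where $\Gamma_k=Ez_{t+k}z_t^\top=B^k\Gamma_0$.

The last class bounds the state covariance instead of the shock covariance.

### 2.3 Spectral averages

Let $g(w)=\sum_{k\ge0}g_kw^k$ be nonconstant, with real coefficients and $\sum|g_k|<\infty$. For the eigenvalues $\lambda_i$ of $B$, put
$$\theta_g=\frac1n\operatorname{tr}g(B)=\frac1n\sum_ig(\lambda_i),\qquad R(g;\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal C}E|\hat\theta-\theta_g|.$$
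The choice $g(w)=(1-\rho w)^{-1}$, $|\rho|<1$, gives the average multiplier of the eigenmodes. The first two moments give the dispersion used by Vallarino (2026),
$$D(B)=\frac1n\sum_i\lambda_i^2-\Big(\frac1n\sum_i\lambda_i\Big)^2.$$

When the eigenvalues are real, we also estimate $\mu_B=n^{-1}\sum_i\delta_{\lambda_i}$ in the Wasserstein distance $W_1$. They are real, for example, when $A$ is symmetric and $f$ is nondecreasing.

Constants $c,C>0$ depend only on $r,\kappa,g$ unless a subscript shows otherwise. Limits are taken as $n\to\infty$ with $T=T_n$, and $a\ll b$ means $a/b\to0$.

### 2.4 Concentration and mixing

**Lemma 2.4.** *Put $\kappa_1=\kappa/(1-r)^2$. The following hold in $\mathcal N_n$ and $\mathcal L_n$.*

*(i) Every finite stretch $Z$ of the path satisfies $\operatorname{Var}H(Z)\le\kappa_1E\|\nabla H(Z)\|^2$. If $H$ is 1-Lipschitz, then $P(|H(Z)-EH(Z)|>u)\le2e^{-u^2/(2\kappa_1)}$.*

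*(ii) The joint law of $k$ stretches separated by at least $h$ periods is within total variation distance $Ck\sqrt n\,r^h$ of the product of their laws.*

*Proof.* In $\mathcal N_n$, a perturbation of the Gaussian inputs changes the path according to
$$\|\Delta z_{t+1}\|\le r\|\Delta z_t\|+\sqrt\kappa\,\|\Delta(\xi_t,\zeta_t)\|.$$
By Young's inequality, the path is a $\sqrt{\kappa_1}$-Lipschitz function of these inputs. In $\mathcal L_n$ we have $\|\Gamma_k\|\le\kappa r^k$, so the path is Gaussian with covariance of norm at most $\kappa(1+r)/(1-r)\le\kappa_1$. The Gaussian Poincaré and concentration inequalities give (i).

For (ii), the $h$-step transition laws from $x$ and $\tilde x$ are within $Cr^h\|x-\tilde x\|$ in total variation. In $\mathcal N_n$, use common shocks for $h-1$ steps and then the Gaussian part of the last shock. In $\mathcal L_n$, the two laws have means $B^hx,B^h\tilde x$ and a common covariance at least $(1-\kappa r^{2h})I$; we may assume $\kappa r^{2h}\le1/2$, since (ii) is otherwise trivial. For independent stationary $x,\tilde x$, part (i) gives $E\|x-\tilde x\|\le C\sqrt n$. Apply the Markov property at each gap. ∎

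## 3 Observational Equivalence in Short Panels

### 3.1 Definition

A prior $\Pi$ on a class of models induces a mixture law $P_\Pi$ for the panel.

**Definition 3.1.** Two sequences of priors are *observationally equivalent at horizon $T$* if $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\to0$.

Suppose a functional $\theta$ satisfies $E_{\Pi_a}|\theta-\theta_a|\le\eta$ for numbers $\theta_0,\theta_1$. Integrating the triangle inequality against the minimum of the two mixture densities gives Le Cam's bound
$$\inf_{\hat\theta}\sup E|\hat\theta-\theta|\ge\tfrac12|\theta_0-\theta_1|\big(1-\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\big)-\eta. \tag{3.1}$$

### 3.2 Rotated networks

A *component* is a centered stationary Gaussian autoregression on a small number of units. Given independent components with $n$ units in total, let $Z^\circ$ be their $n\times T$ data matrix. The *rotated network* has data $OZ^\circ$, where $O$ is an independent Haar orthogonal matrix. Rotation conjugates $B$, $\Omega$ and $\Gamma_0$, so it preserves the spectrum and membership in each of our classes.

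Two $n\times T$ matrices with the same Gram matrix differ by a left orthogonal factor. Hence the conditional law of $OZ^\circ$ depends only on $Z^{\circ\top}Z^\circ$, and it suffices to compare the laws of this matrix. It is the sum of the Gram matrices of the components. Each of those is a fixed linear function of $YY^\top$, where $Y$ is the component's whole trajectory written as one vector.

### 3.3 Replacing one component

**Lemma 3.2.** *Let $G=\sum_{i=1}^N\gamma_i\gamma_i^\top$, with $\gamma_i$ independent $N(0,K_*)$ vectors in $\mathbb R^k$ and $K_*\succ0$. Let $Y_0,Y_1$ be independent of $G$. Suppose each is a finite mixture of centered Gaussian vectors with covariances $K\preceq2K_*$, and that their moments agree through order $2m$. If $N\ge2k+2m+3$, then*
$$\mathrm{TV}(G+Y_0Y_0^\top,\;G+Y_1Y_1^\top)\le\sqrt2\Big(\frac{k+2m}{N}\Big)^{(m+1)/2}.$$

*Proof.* By a linear change of variables, take $K_*=I$. We may assume that every $K=I+\Delta$ has $\|\Delta\|<1$. Otherwise replace $Y_a$ by $\sqrt{1-\eta}\,Y_a+\sqrt\eta\,\gamma_0$, with $\gamma_0$ an independent standard Gaussian vector, and let $\eta\downarrow0$. This preserves the moment condition, and total variation is weakly lower semicontinuous.

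The density $\ell$ of $N(0,I+\Delta)$ relative to $N(0,I)$ has Hermite components satisfying
$$\sum_js^j\|\ell^{(j)}\|_2^2=\det(I-s^2\Delta^2)^{-1/2}.$$
Thus the odd components vanish and $\|\ell^{(2j)}\|_2^2\le(k/2)_j/j!$, where $(x)_j$ is the rising factorial. By convexity, the same holds for the relative densities $\ell_0,\ell_1$ of $Y_0,Y_1$. Their components agree through degree $2m$.

Stack $Y_a,\gamma_1,\dots,\gamma_N$ as rows and multiply on the left by a Haar orthogonal matrix. The result $X$ has $X^\top X=G+Y_aY_a^\top$. Its density relative to a standard Gaussian matrix is $L_a(X)=E_u\ell_a(X^\top u)$, with $u$ uniform on the unit sphere of $\mathbb R^{N+1}$. For an independent copy $\tilde u$, Mehler's formula gives
$$\|L_0-L_1\|_2^2=\sum_{j>m}E(u^\top\tilde u)^{2j}\,\|\ell_0^{(2j)}-\ell_1^{(2j)}\|_2^2 .$$

Put $b=(N+1)/2$ and $t_j=(k/2)_j/(b)_j$. Since $E(u^\top\tilde u)^{2j}=(1/2)_j/(b)_j$ and $(1/2)_j\le j!$, the sum is at most $4\sum_{j>m}t_j$. The identity
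$$(b+j-1)t_j-(b+j)t_{j+1}=(b-k/2-1)t_j$$
telescopes to
$$\sum_{j>m}t_j\le\frac{b+m}{b-k/2-1}\,t_{m+1}\le2\Big(\frac{k+2m}N\Big)^{m+1}.$$
Finally, $\mathrm{TV}\le\frac12\|L_0-L_1\|_2$. ∎

### 3.4 Implications

Consider a rotated network with $N$ fixed reference components, whose trajectories are the $\gamma_i$, and $M$ independent random components. Change the law of the random components one at a time. At each step the remaining components add an independent term to the Gram matrix. The panel law therefore moves by at most $M$ times the bound in Lemma 3.2. If $m$ and the component size are fixed and $M,N$ are of order $n$, the total is $O(n(T/n)^{(m+1)/2})$. It vanishes when $T\ll n^{1-2/(m+1)}$.

## 4 Limits to Spectral Recovery

### 4.1 Directed networks with standard shocks

If $B$ is symmetric and $\Omega=I$, then $B^k=\Gamma_k-\Gamma_{k+2}$. The statistic $n^{-1}(z_{k+1}-z_{k+3})^\top z_1$ is then unbiased for the $k$th spectral moment, with variance $O(1/n)$. Directed networks behave differently.

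**Theorem 4.1 (Equivalent networks with different spectra).** *For every $m\ge2$ and every sufficiently small $\lambda_*>0$, there are two sequences of priors on $\mathcal I_n$ with the following properties.*

1. *Every eigenvalue is $0$ or $\lambda_*$.*
2. *The fraction equal to $\lambda_*$ converges in probability to different limits in $[0,1/2]$ under the two priors.*
3. *The priors are observationally equivalent whenever $T\ll n^{1-2/(m+1)}$.*

*Proof.* Put $d=m+1$. Consider a directed chain that feeds one persistent unit:
$$z_{0,t+1}=\lambda z_{0t}+u_0z_{1t}+\xi_{0t},\qquad z_{j,t+1}=u_jz_{j+1,t}+\xi_{jt}\ \ (1\le j<d),\qquad z_{d,t+1}=\xi_{dt}.$$
Its eigenvalues are $\lambda,0,\dots,0$. Each unit $j\ge1$ is serially uncorrelated, so the stationary variances satisfy
$$v_d=1,\qquad v_j=1+u_j^2v_{j+1}\ \ (1\le j<d),\qquad(1-\lambda^2)v_0=1+u_0^2v_1.$$

We take $(\lambda,v_0,\dots,v_{d-1})$ as parameters and solve for $u_j\ge0$. Fix $\eta>0$ with $3\sqrt\eta\le\min(r,1/4)$. Restrict each $v_j$, $j<d$, to a set $V$ of $2m+1$ points in $[1+\eta,1+2\eta]$. Restrict $\lambda$ to $\{0,\lambda_*\}$, where $\lambda_*^2\le\eta/(1+\eta)$. Then $0\le u_j^2\le2\eta$, and the transition matrix has norm at most $3\sqrt\eta$. The trajectory covariance is at most $(3/4)^{-2}I\preceq2I$.

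Put $x_j=u_j^2v_{j+1}/v_j$. Thus $x_0=1-\lambda^2-1/v_0$ and $x_j=1-1/v_j$ for $1\le j<d$. For $i\le j$,
$$\operatorname{Cov}(z_{it},z_{js})=\beta_{ij}(t-s)\sqrt{v_iv_j\,x_ix_{i+1}\cdots x_{j-1}}. \tag{4.1}$$
Here $\beta_{00}(h)=\lambda^{|h|}$, $\beta_{0j}(h)=\lambda^{h-j}\mathbf 1\{h\ge j\}$ for $j\ge1$, and $\beta_{ij}(h)=\mathbf 1\{h=j-i\}$ for $i\ge1$.

By invertibility of the Vandermonde matrix, there is a signed measure $\nu$ on $V$ with
$$\int v^a\,d\nu=0\quad(1\le a\le m),\qquad\int v^{-a}\,d\nu=1\quad(0\le a\le m).$$
In particular, $\int(1-1/v)^c\,d\nu=0$ for $1\le c\le m$. Define the signed measure $\sigma=(\delta_{\lambda_*}-\delta_0)\otimes\nu^{\otimes d}$ on the parameters.

Multiply each unit's trajectory by an independent random sign. This does not change the Gram matrix. We claim that every moment of order at most $2m$ of the signed trajectory integrates to zero under $\sigma$.

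Such a moment vanishes unless each unit $i$ occurs an even number $2a_i$ of times, where $\sum a_i\le m$. By Isserlis' formula and (4.1), it is then a sum over pairings of terms
$$\beta(\lambda)\prod_{i=0}^{d}v_i^{a_i}\prod_{i=0}^{d-1}x_i^{c_i}.$$
Here $2c_i\le m$ counts the pairs joining $\{0,\dots,i\}$ to $\{i+1,\dots,d\}$. This count is even because each side has an even number of factors. There are three cases.

- If $a_0=0$, then $c_0=0$ and the term does not depend on $\lambda$. It integrates to zero against $\delta_{\lambda_*}-\delta_0$.
- Suppose $a_0\ge1$ and some $c_i$ is zero, and let $J$ be the first such index. Then $a_J\ge1$, because either $J=0$ or the pairs leaving $\{0,\dots,J-1\}$ must end at $J$. The term depends on $v_J$ only through $v_J^{a_J}$, which integrates to zero.
- Suppose $a_0\ge1$ and all $c_i\ge1$. Since $\sum_{i\ge1}a_i\le m-1$, some $i\in\{1,\dots,m\}$ has $a_i=0$. The term depends on $v_i$ only through $(1-1/v_i)^{c_i}$, which integrates to zero.

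This proves the claim. The Jordan decomposition gives $\sigma=\|\nu\|_1^d(\pi_0-\pi_1)$ for probability measures $\pi_0,\pi_1$. Their signed trajectories have equal moments through order $2m$, while
$$\pi_0(\lambda=\lambda_*)-\pi_1(\lambda=\lambda_*)=\|\nu\|_1^{-d}>0.$$

Draw $N=\lfloor n/(2d+2)\rfloor$ independent chains from $\pi_a$, let all other units be standard white noise, and rotate. Property 1 is immediate, and property 2 follows from the law of large numbers. The white noise units supply $N$ reference components of size $d+1$, so property 3 follows from Section 3.4. ∎

### 4.2 A sharp bound under correlated shocks

Let $w_+$ and $w_-$ maximize and minimize $\operatorname{Re}g$ on the disc $|w|\le r$. Put
$$\omega(g)=\tfrac12\operatorname{Re}\big(g(w_+)-g(w_-)\big)>0,\qquad\bar g=\tfrac12\operatorname{Re}\big(g(w_+)+g(w_-)\big).$$
Then $|\theta_g-\bar g|\le\omega(g)$. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and set
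$$\chi_m(v)=\mathrm{Ch}_m\Big(\frac{\kappa+1-2v}{\kappa-1}\Big).$$
We have $|\chi_m|\le1$ on $[1,\kappa]$ and $\chi_m(0)=1/e_m$, with $e_m$ as in (1.2).

**Proposition 4.2.** *Let $m\ge1$ and $\epsilon\in(0,1)$, and suppose $N=\lfloor\epsilon n/4\rfloor\ge4T+2m+3$. For $\mathcal C=\mathcal L_n$ and for $\mathcal C=\mathcal N_n$,*
$$R(g;\mathcal C)\ge\omega(g)\,e_m\Big[1-\epsilon-2n\Big(\frac{2T+2m}N\Big)^{(m+1)/2}\Big]-\frac C{\sqrt n}.$$

*Proof.* Let $1=v_0<\dots<v_m=\kappa$ be the points with $\chi_m(v_i)=(-1)^i$, and let $l_i$ be their Lagrange polynomials. Since $l_i(0)$ has sign $(-1)^i$, interpolation of $\chi_m$ gives $\sum|l_i(0)|=1/e_m$. Write
$$e_m\sum_il_i(0)\delta_{v_i}=\nu_+-\nu_-$$
in positive and negative parts. Then $\nu_\pm$ has mass $(1\pm e_m)/2$. Moreover, $\nu_+$ and $\nu_-+e_m\delta_0$ have the same moments of orders $0,\dots,m$.

A component of type $\pm$ and scale $v$ has two units, state covariance $vI_2$, and transition matrix equal to multiplication by $w_\pm$ on $\mathbb C=\mathbb R^2$. Its trajectory covariance is $vK_\pm$ for a fixed $K_\pm\succ0$. It contributes $2\operatorname{Re}g(w_\pm)$ to $\operatorname{tr}g(B)$.

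Take $N$ reference components of each type, with scale $\kappa$. Add $M=\lfloor n/2\rfloor-2N$ random components, add a white noise unit if $n$ is odd, and rotate. Under the two priors, the type and scale of a random component have laws
$$\delta_+\otimes\nu_++\delta_-\otimes\nu_-\qquad\text{and}\qquad\delta_+\otimes\nu_-+\delta_-\otimes\nu_+.$$

In either law, replace $\nu_+$ by $\nu_-+e_m\delta_0$. The two resulting trajectory laws coincide, because scale zero gives the zero trajectory for either type. To bound each replacement, condition on the type being changed and apply Lemma 3.2 with $k=2T$ and $K_*=\kappa K_\pm$. The panel laws are thus within
$$2\sqrt2\,M\big((2T+2m)/N\big)^{(m+1)/2}.$$
The prior means of $\theta_g$ differ by $4M\omega(g)e_m/n$, and its prior standard deviations are at most $C/\sqrt n$. Now apply (3.1).

For $\mathcal N_n$, let $vI_2$ be the shock covariance of a component. The argument is unchanged. ∎

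### 4.3 Links and individual eigenvalues

For comparison, we record a form of the known linear sample requirement for the matrix itself (see Simchowitz et al., 2018).

**Proposition 4.3.** *If $T\ll n$, then $\inf_{\hat B}\sup_{\mathcal I_n}n^{-1}E\|\hat B-B\|_F^2\to r^2$, the worst-case risk of $\hat B=0$.*

*Proof.* Take $B=rO$ with $O$ Haar on $SO(n)$. Comparison with independent $N(0,(1-r^2)^{-1}I)$ observations bounds the mutual information between $O$ and the panel by $CnT$. By projection we may assume $\|\hat B\|_F^2\le n$. Concentration on $SO(n)$ (Meckes, 2019, Chapter 5) gives $E\exp\operatorname{tr}(M^\top O)\le\exp(C\|M\|_F^2/n)$ for fixed $M$. The variational formula for relative entropy then yields
$$E\operatorname{tr}(\hat B^\top O)\le\inf_{s>0}\frac{CnT+Cs^2}{s}=o(n).$$
Hence $E\|\hat B-B\|_F^2\ge r^2n-o(n)$. ∎

Individual eigenvalues of a directed network are out of reach, for a classical reason (Trefethen and Embree, 2005). A directed path with weights $r$ has only zero eigenvalues. Closing it with a link of weight $r2^{-n}$ gives every eigenvalue modulus $r/2$, yet the two panel laws have relative entropy $O(T4^{-n})$. Both networks are stable and have bounded row sums. Thus the eigenvalue-by-eigenvalue consistency in Theorem 6.4 of Vallarino (2026) cannot hold as stated. This is why we work with spectral averages.

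## 5 Semiparametric Estimation

When $T\ll n$, sample covariance matrices are inaccurate, but normalized traces of their products can be accurate. We approximate the spectral moments of $B$ by such traces.

### 5.1 Sample moments

For a random $k\times k$ matrix $X$, define the seminorm
$$\mathsf s(X)^2=k\sup_{\|M\|_F\le1}\operatorname{Var}\operatorname{tr}(MX).$$
In particular, $\operatorname{Var}\operatorname{tr}X\le\mathsf s(X)^2$.

**Lemma 5.1.** *(i) If $X$ and $Y$ are independent, then*
$$\mathsf s(XY)\le\mathsf s(X)\|EY\|+\|EX\|\,\mathsf s(Y)+\mathsf s(X)\,\mathsf s(Y). \tag{5.1}$$

*(ii) Let $(y_t)$ be stationary and satisfy the variance inequality in Lemma 2.4(i). Let $\Phi,\Psi$ be $\Lambda$-Lipschitz maps into $\mathbb R^k$ with $E\Phi(y_t)=E\Psi(y_t)=0$. For every lag $h\ge0$,*
$$\mathsf s\Big(\frac1\ell\sum_{t=1}^\ell\Phi(y_{t+h})\Psi(y_t)^\top\Big)\le2\kappa_1\Lambda^2\sqrt{k/\ell}.$$

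*Proof.* Let $\tilde X,\tilde Y$ be the centered matrices. The terms $\tilde X\,EY$ and $(EX)\tilde Y$ give the first two summands of (5.1). For the third, condition on $Y$ to get
$$\operatorname{Var}\operatorname{tr}(M\tilde X\tilde Y)\le k^{-1}\mathsf s(X)^2E\|\tilde YM\|_F^2.$$
The $(i,j)$ entry of $\tilde YM$ has variance at most $\mathsf s(Y)^2/k$ times the squared norm of column $j$ of $M$. Hence $E\|\tilde YM\|_F^2\le\mathsf s(Y)^2\|M\|_F^2$.

For (ii), the squared gradient of $\ell^{-1}\sum_t\Psi(y_t)^\top M\Phi(y_{t+h})$ is at most
$$2\Lambda^2\ell^{-2}\sum_t\big(\|M\Phi(y_{t+h})\|^2+\|M^\top\Psi(y_t)\|^2\big).$$
Both $\Phi(y_t)$ and $\Psi(y_t)$ have covariance at most $\kappa_1\Lambda^2I$. The expectation is therefore at most $4\kappa_1\Lambda^4\|M\|_F^2/\ell$. Apply the variance inequality. ∎

### 5.2 Transformations of different units

The next lemma shows that transformations of different units cannot be nearly collinear, however dense the network is. Put $\kappa_2=1+\kappa_1$.

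**Lemma 5.2.** *In $\mathcal N_n$, for Lipschitz functions $\varphi_j:\mathbb R\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R$,*
$$\kappa_2^{-1}\sum_j\operatorname{Var}\varphi_j(z_{jt})\le\operatorname{Var}\sum_j\varphi_j(z_{jt})\le\kappa_2\sum_j\operatorname{Var}\varphi_j(z_{jt}), \tag{5.2}$$
$$\|E\nabla H(z_t)\|^2\le\operatorname{Var}H(z_t). \tag{5.3}$$

*Proof.* Write $z_t=w+\xi$, where $\xi=\xi_{t-1}$ is independent of $w$. The vector $w$ is also a $\sqrt{\kappa_1}$-Lipschitz function of the Gaussian inputs. Put $\bar\varphi_j(w_j)=E[\varphi_j(z_{jt})\mid w]$ and $S=\sum_jE\operatorname{Var}(\varphi_j(z_{jt})\mid w)$. Gaussian integration by parts gives
$$\bar\varphi_j'(w_j)^2=E[\xi_j\varphi_j(z_{jt})\mid w]^2\le\operatorname{Var}(\varphi_j(z_{jt})\mid w).$$
The coordinates of $z_t$ are independent given $w$. The Poincaré inequality for $w$ therefore gives
$$S\le\operatorname{Var}\sum_j\varphi_j(z_{jt})=S+\operatorname{Var}\sum_j\bar\varphi_j(w_j)\le\kappa_2S.$$
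Applying this to each summand separately shows that $\sum_j\operatorname{Var}\varphi_j(z_{jt})$ also lies in $[S,\kappa_2S]$. This proves (5.2). Finally, $E\nabla H(z_t)=E[\xi H(z_t)]$, and (5.3) is Bessel's inequality. ∎

### 5.3 The estimator

**Theorem 5.3 (Semiparametric upper bound).** *Fix $m\ge2$. If $T\gg\max(n^{1-2/m},\log n)$, then*
$$\limsup R(g;\mathcal N_n)\le Ce^{-cm}.$$

*Proof.* Extract $2m+1$ blocks of length $\ell=\lfloor T/(4m+2)\rfloor$, separated by gaps of the same length. By Lemma 2.4(ii), their joint law is within $o(1)$ of that of independent blocks. The final estimate will be clipped to $[\bar g-\omega(g),\bar g+\omega(g)]$. We may therefore treat the blocks as independent and ignore events of vanishing probability. All bounds below are uniform over $\mathcal N_n$.

*Step 1: features.* Fix an integer $L$ and place knots $a_i=-L+i/L$, $0\le i\le2L^2$. Let $\phi:\mathbb R\to\mathbb R^{2L^2}$ have coordinates
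$$\phi_i(x)=\min\{(x-a_{i-1})_+,\,1/L\}.$$
Together with constants, these span the continuous piecewise linear functions with these knots that are constant beyond $\pm L$.

By the decomposition $z_t=w+\xi$ and the bound $Ew_j^2\le C$, the density of $z_{jt}$ is at most one everywhere and at least $c_L$ on $[-L,L]$. Hence $V_j=\operatorname{Cov}\phi(z_{jt})\succeq c_LI$.

Use the first block to compute sample versions $\hat V_j$ and $\hat d_j$ of $V_j$ and $d_j=E\phi'(z_{jt})$. The entries of $\phi$ and $\phi\phi^\top$ are Lipschitz. The entries of $\phi'$ are indicators of intervals, which lie between Lipschitz functions with arbitrarily close means. Since $\ell\gg\log n$, Lemma 2.4(i) and a union bound give
$$\max_j\big(\|\hat V_j-V_j\|+\|\hat d_j-d_j\|\big)=o(1)$$
on an event of probability tending to one. Condition on a first block in this event.

Let $\psi(x)\in\mathbb R^{2L^2n}$ stack the vectors $\hat V_j^{-1/2}\phi(x_j)$. This map is $C_L$-Lipschitz. Define
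$$\Sigma=\operatorname{Cov}\psi(z_t),\qquad\Gamma_\psi=\operatorname{Cov}(z_{t+1},\psi(z_t)),\qquad J=E\nabla\psi(z_t).$$
Put $b=2\kappa_2$. For large $n$, (5.2) gives $b^{-1}I\preceq\Sigma\preceq bI$. Then $\|J\|\le\sqrt b$ by (5.3), and $\|\Gamma_\psi\|\le\sqrt{\kappa_1b}$. These three bounds do not depend on $L$.

The matrix $J$ is block diagonal with blocks $\hat V_j^{-1/2}d_j$. Replacing $d_j$ by $\hat d_j$ gives a known matrix $\hat J$ with $\|\hat J-J\|=o(1)$.

*Step 2: approximation of $B$.* Put $B_L=\Gamma_\psi\Sigma^{-1}J$, so that $\|B_L\|\le C$. Up to a constant, $F-\Gamma_\psi\Sigma^{-1}\psi$ is the residual from the least squares projection of $F(z_t)$ on $\psi(z_t)$. Its mean Jacobian is $B-B_L$.

Let $F_j^L$ interpolate $F_j$ at the knots and be constant beyond $\pm L$. Since $F_j$ is 1-Lipschitz,
$$\|F_j(x)-F_j^L(x)\|\le1/L+(|x|-L)_+.$$
Apply (5.3) to each coordinate of the residual, then the least squares property, then (5.2). As $Ez_{jt}^4\le C$, we obtain
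$$\|B-B_L\|_F^2\le\kappa_2\sum_jE\|F_j(z_{jt})-F_j^L(z_{jt})\|^2\le Cn/L^2.$$
Consequently, for each fixed $k\ge1$,
$$\frac1n\big|\operatorname{tr}B^k-\operatorname{tr}(\Gamma_\psi\Sigma^{-1}\hat J)^k\big|\le\frac{kC^k}L+o(1). \tag{5.4}$$

*Step 3: removal of the inverse.* Put $H=\hat J\Gamma_\psi/b$ and $Q=I-\Sigma/b$. Then $\|H\|\le C$, $\operatorname{rank}H\le n$, and $\|Q\|\le\vartheta:=1-b^{-2}$. The Neumann series gives
$$\operatorname{tr}(\Gamma_\psi\Sigma^{-1}\hat J)^k=\sum_{j_1,\dots,j_k\ge0}\operatorname{tr}(HQ^{j_1}\cdots HQ^{j_k}).$$
Retain the products with at most $m$ factors, that is, those with $k+\sum_ij_i\le m$. By the rank bound, the discarded terms sum in absolute value to at most
$$n\|H\|^k\,\vartheta^{(m-k)/2}(1-\sqrt\vartheta)^{-k}\le nC_1^k\vartheta^{m/2}, \tag{5.5}$$
where $C_1\ge1$ depends only on $r$ and $\kappa$.

*Step 4: estimation of the retained products.* Group the other $2m$ blocks into $m$ pairs $(z_t,\tilde z_t)$. In each pair, form sample moments of the centered differences $(\psi(z_t)-\psi(\tilde z_t))/\sqrt2$ and $\hat J(z_t-\tilde z_t)/\sqrt2$. These give unbiased estimates of $H$ and $Q$. The Poincaré inequality tensorizes, so Lemma 5.1(ii) bounds their seminorms by $C_{L,m}\sqrt{n/T}$.

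In each retained product, estimate the $i$th factor from the $i$th pair. The trace divided by $n$ is unbiased. By (5.1), its standard deviation is at most
$$C_{L,m}\,n^{-1}(1+n/T)^{m/2}=o(1).$$
Let $\hat\mu_k$ be the sum of these normalized traces.

Choose $c_1\in(0,1]$ with $C_1^{c_1}\le\vartheta^{-1/4}$, and put $K=\lfloor c_1m\rfloor$. The estimator is $g_0+\sum_{k=1}^Kg_k\hat\mu_k$, clipped as above. By (5.4) and (5.5), its risk is at most
$$C(r^K+\vartheta^{m/4})+C_m/L+o(1).$$
Choose $L$ large in terms of $m$. ∎

### 5.4 The threshold

**Theorem 5.4 (Threshold for spectral recovery).** *Let $\mathcal C$ be $\mathcal N_n$ or $\mathcal I_n$.*

*(a) $R(g;\mathcal C)\to0$ if and only if $\liminf\log T/\log n\ge1$.*

*(b) The same condition is necessary and sufficient for uniformly consistent estimation of $D(B)$ over $\mathcal C$. It is also necessary and sufficient for uniformly consistent estimation of $\mu_B$ in $W_1$ over the members of $\mathcal C$ with real spectrum.*

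*(c) If $\log T/\log n\to\alpha\in(0,1)$, then*
$$c\,e^{-C/(1-\alpha)}\le\liminf R(g;\mathcal N_n)\le\limsup R(g;\mathcal N_n)\le C\,e^{-c/(1-\alpha)}.$$

*Proof.* Under (1.1), Theorem 5.3 applies for every $m$, so $R(g;\mathcal N_n)\to0$. In particular, every spectral moment is uniformly consistently estimable, and hence so is $D(B)$. The probability measures on $[-r,r]$ form a compact space on which convergence of moments is equivalent to convergence in $W_1$. Fitting a slowly growing number of moments therefore estimates $\mu_B$ uniformly consistently.

If (1.1) fails, then $T\ll n^{1-2/(m+1)}$ along a subsequence for some $m$. Apply Theorem 4.1 with $g(\lambda_*)\ne g(0)$. If a fraction $p$ of the eigenvalues equals $\lambda_*$, then
$$\theta_g=g(0)+p\big(g(\lambda_*)-g(0)\big),\qquad D(B)=\lambda_*^2\,p(1-p).$$
Both are injective in $p\in[0,1/2]$, so (3.1) rules out consistency. A $W_1$-consistent estimator would give a consistent estimator of the first moment, so it too is ruled out.

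For (c), use Theorem 5.3 with $m=\lceil2/(1-\alpha)\rceil-1$ and Proposition 4.2 with $m=\lfloor2/(1-\alpha)\rfloor$. ∎

For example, $T=n/(\log n)^{10}$ suffices for the spectrum of every network in $\mathcal N_n$, in the sense of (a) and (b). By Proposition 4.3, this panel length is useless for the links in the worst case.

## 6 Exact Risk in the Linear Case

### 6.1 Symmetrized products

Splitting the panel into $m$ blocks multiplies the variance of each sample covariance by $m$. Averaging over the order of the blocks removes this loss.

**Lemma 6.1.** *Let $X_1,\dots,X_m$ be independent $n\times n$ matrices, $m\le n$, with common mean $Q$, $\|Q\|\le a$ and $\mathsf s(X_i)\le\sigma$. For $j\le m$, let $U_j$ be the average of $X_{i_1}\cdots X_{i_j}$ over ordered tuples of distinct indices, with $U_0=I$. Then $EU_j=Q^j$ and*
$$\mathsf s(U_j)\le(a+4\sigma/\sqrt m)^j-a^j.$$

*Proof.* Write $X_i=Q+\tilde X_i$ and expand. Fix the $s\ge1$ positions occupied by centered factors, and let $V$ be the corresponding part of $U_j$. For $\|M\|_F\le1$, $\operatorname{tr}(MV)$ is an average of terms
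$$\operatorname{tr}(\tilde X_{i_1}A_1\cdots\tilde X_{i_s}A_s)=\langle\mathcal T,\tilde X_{i_1}\otimes\dots\otimes\tilde X_{i_s}\rangle.$$
Here $A_1,\dots,A_{s-1}$ are powers of $Q$, and $A_s$ is $M$ multiplied on both sides by powers of $Q$. The total power is $j-s$.

Terms with different index sets are uncorrelated. Each $\tilde X_i$, viewed as a vector, has covariance at most $(\sigma^2/n)I$. The sum over the orderings of one index set thus has variance at most
$$(\sigma^2/n)^s\Big\|\sum_{\pi\in S_s}\pi\mathcal T\Big\|^2=(\sigma^2/n)^s\,s!\sum_{\pi\in S_s}\langle\mathcal T,\pi\mathcal T\rangle,$$
where $\pi$ permutes tensor factors.

Let $\gamma$ be the cycle $(1\,2\,\cdots\,s)$. Summing over indices writes $\langle\mathcal T,\pi\mathcal T\rangle$ as a product of traces, one for each of the $c(\pi)$ cycles of $\gamma^{-1}\pi\gamma\pi^{-1}$. Across these traces, each $A_i$ occurs twice, possibly transposed. Apart from powers of $a$, a trace containing zero, one or two copies of $M$ is bounded by $n$, $\sqrt n$ or $1$, respectively. Hence
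$$|\langle\mathcal T,\pi\mathcal T\rangle|\le a^{2(j-s)}n^{c(\pi)-1}.$$

The map $\pi\mapsto\gamma^{-1}\pi\gamma\pi^{-1}$ is $s$-to-one onto its image, and $\sum_{\tau\in S_s}n^{\#\mathrm{cycles}(\tau)}=n(n+1)\cdots(n+s-1)$. Therefore $\sum_\pi n^{c(\pi)-1}\le s(2n)^{s-1}\le4^sn^{s-1}$. Averaging over all index sets gives
$$\mathsf s(V)^2\le\frac{(4\sigma^2)^sa^{2(j-s)}}{m(m-1)\cdots(m-s+1)}\le\Big(\frac{16\sigma^2}m\Big)^sa^{2(j-s)},$$
since the denominator is at least $(m/e)^s$. Sum $\mathsf s(V)$ over the $\binom js$ choices of positions and over $s$. ∎

### 6.2 Upper bound

Put $a=1-1/\kappa$, and let $h$ be the least integer with $r^h\le(nT)^{-2}$.

**Proposition 6.2.** *Suppose $1\le m\le n$ and $T\ge8mh$. Let $p(v)=v\sum_{j<m}p_j(1-v/\kappa)^j$ satisfy $\epsilon(p):=\max_{[1,\kappa]}|1-p|\le1$. Then*
$$R(g;\mathcal L_n)\le\omega(g)\,\epsilon(p)+\frac C{\sqrt{nT}}\Big[1+\sum_{j<m}(j+1)|p_j|\big(a+C\sqrt{n/T}\big)^j\Big].$$

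*Proof.* With $\ell_0=\lfloor T/4\rfloor$, define
$$\hat G=\frac1{\ell_0}\sum_{t\le\ell_0}\Big(\sum_{k=0}^hg_kz_{t+k}-\bar gz_t\Big)z_t^\top.$$
From the remaining data take $m$ blocks of length $\lfloor T/(4m)\rfloor$, each preceded by a gap of $h$ periods. Let $\hat\Gamma_0^{(i)}$ be the second moment matrix of block $i$, and form $U_j$ from $X_i=I-\hat\Gamma_0^{(i)}/\kappa$. The estimator is
$$\hat\theta=\bar g+\frac1n\sum_{j<m}p_j\operatorname{tr}(\hat GU_j), \tag{6.1}$$
clipped to $[\bar g-\omega(g),\bar g+\omega(g)]$. By Lemma 2.4(ii), treating the blocks as independent changes the risk by at most $C/(nT)$.

Up to a truncation error of at most $Cr^h$, the bias of (6.1) is
$$\frac1n\operatorname{tr}\big[(g(B)-\bar gI)(p(\Gamma_0)-I)\big].$$
By the dilation theorem of Sz.-Nagy (1953), there is a unitary operator $\mathcal U$ on a larger Hilbert space with $\langle(B/r)^kx,x\rangle=\langle\mathcal U^kx,x\rangle$ for all $x\in\mathbb R^n$ and $k\ge0$. For a real unit vector $x$, the spectral theorem then expresses $x^\top g(B)x$ as an average of $\operatorname{Re}g$ over the circle $|w|=r$. Thus $|x^\top g(B)x-\bar g|\le\omega(g)$. Evaluating the trace in an eigenbasis of $\Gamma_0$ bounds the displayed bias by $\omega(g)\epsilon(p)$.

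Put $y=C\sqrt{n/T}$. Lemmas 5.1(ii) and 6.1 give $\mathsf s(\hat G)\le y$ and $\mathsf s(U_j)\le(a+y)^j-a^j$. Since $\|E\hat G\|\le C$ and $\|EU_j\|\le a^j$, inequality (5.1) gives
$$\mathsf s(\hat GU_j)\le Cy(j+1)(a+y)^j.$$
Multiply by $|p_j|/n$ and sum. ∎

The matrices $U_j$ can be computed by recursion over subsets of blocks, using $O(m2^m)$ matrix products. All choices below have $m=O(\log(nT))$, so the estimator runs in polynomial time.

### 6.3 Minimax risk

**Theorem 6.3 (Exact risk and rates).** *Write $R=R(g;\mathcal L_n)$.*

*(a) If $m\ge2$ is fixed and $\max(n^{1-2/m},\log n)\ll T\ll n^{1-2/(m+1)}$, then*
$$R\to\omega(g)\,e_m.$$

*(b) If (1.1) holds and $T\ll n$, then*
$$R=\exp\Big(-(2+o(1))\,\frac{\log q\cdot\log n}{\log(n/T)}\Big).$$

*(c) If $n/T$ is bounded, then $R=O(n^{-\beta})$ for some $\beta>0$.*

*(d) There is a constant $C_0$ such that, for large $n$ and $C_0n\le T\le e^{\sqrt n}$,*
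$$c\,(nT)^{-1/2}\le R\le C\,(nT)^{-1/2}.$$

*Proof.* Take $p=1-e_m\chi_m$. Then $p(0)=0$ and $\epsilon(p)=e_m$. The polynomial $p(v)/v$ has degree below $m$ and is bounded by 2 on the fixed interval $[1,\kappa]$, so $\sum|p_j|\le C^m$. For $8mh\le T\le n$, Proposition 6.2 gives
$$R\le\omega(g)e_m+n^{-1}(Cn/T)^{m/2}. \tag{6.2}$$
Part (a) follows from (6.2) and Proposition 4.2, letting $n\to\infty$ and then $\epsilon\downarrow0$.

For (b), put $m_*=2\log n/\log(n/T)$, so that $1\ll m_*\ll\log n$. Fix $\eta\in(0,1)$. With $m=\lfloor(1-\eta)m_*\rfloor$, the second term of (6.2) is at most $n^{-\eta+o(1)}$. With $m=\lceil(1+\eta)m_*\rceil$ and $\epsilon=1/2$, the bracket in Proposition 4.2 tends to $1/2$. In both cases $e_m=n^{-o(1)}$ and $\log(1/e_m)\sim m\log q$. Let $\eta\downarrow0$.

For (c), discard observations so that $T\le n$, and use (6.2) with $m$ a small multiple of $\log n$.

For (d), take $p_j=1/\kappa$, so that $\epsilon(p)=a^m$. Let $m$ be the least integer with $a^m\le1/(nT)$. If $C_0$ is large, then $a+C\sqrt{n/T}\le(1+a)/2$, and the sum in Proposition 6.2 is bounded. For the lower bound, fix $b\in(-r,r)$ with $g'(b)\ne0$. Compare $B=bI$ with $B=(b+c/\sqrt{nT})I$, both with $\Gamma_0=I$. Their relative entropy is at most $Cc^2$. For small $c$, Pinsker's inequality and (3.1) give the bound. ∎

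For $\kappa=4$ and $T=n^\alpha$, the first steps are as follows.

| Range of $\alpha$ | $m$ | Limit of $R/\omega(g)$ |
|---|---|---|
| $(0,1/3)$ | 2 | $9/41\approx0.220$ |
| $(1/3,1/2)$ | 3 | $27/365\approx0.074$ |
| $(1/2,3/5)$ | 4 | $81/3281\approx0.025$ |

Within a step, multiplying the length of the panel by a power of $n$ does not reduce the limiting risk.

### 6.4 The spectral distribution

**Corollary 6.4.** *In the regime of Theorem 6.3(a),*
$$\inf_{\hat\mu}\ \sup_{\mathcal L_n,\ B=B^\top}E\,W_1(\hat\mu,\mu_B)\to r\,e_m.$$

*Proof.* For $g(w)=w$ we have $w_\pm=\pm r$ and $\omega(g)=r$, so the networks in Proposition 4.2 are symmetric. Since $W_1$ dominates the difference of means, this gives the lower bound.

For the upper bound, take $p=1-e_m\chi_m$ and an orthonormal eigenbasis $u_i$ of $B$. Define
$$\tilde\mu=\frac1n\sum_i\big(u_i^\top p(\Gamma_0)u_i\big)\,\delta_{\lambda_i}.$$
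Each weight $u_i^\top p(\Gamma_0)u_i$ lies in $[1-e_m,1+e_m]$. For $x\in[-r,r)$, let $H(x)$ be
$$\tfrac12+\tfrac12\big(\tilde\mu[-r,x]-\tilde\mu(x,r]\big),$$
clipped to $[0,1]$, and put $H(r)=1$. This is a distribution function on $[-r,r]$, and $|H(x)-\mu_B[-r,x]|\le e_m/2$. Its $W_1$ distance from $\mu_B$ is at most $re_m$.

The $k$th moment of $\tilde\mu$ is $n^{-1}\operatorname{tr}(B^kp(\Gamma_0))$. The sum in (6.1) estimates it uniformly consistently when $\hat G$ is replaced by the sample lag-$k$ autocovariance. Positive measures on $[-r,r]$ of mass at most 2 form a weakly compact set, on which the map $\tilde\mu\mapsto H$ is continuous into $L^1$. Fitting a slowly growing number of moments thus estimates $H$ uniformly consistently in $W_1$. ∎

## 7 Latent Common Shocks

The covariance bounds above exclude pervasive factors. We now allow them in the linear model:
$$z_{t+1}=Bz_t+s_t+\varepsilon_t,\qquad z_t=z_t^\circ+\sum_{i\ge0}B^is_{t-1-i}, \tag{7.1}$$
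where $z^\circ$ belongs to $\mathcal L_n$. Fix $\eta\in(0,1)$. Assume that all $s_t$ lie in one unknown subspace of dimension at most $n^{1-\eta}$, and that $\sup_tE\|s_t\|\le n^{1/\eta}$. The shocks $s_t$ are unobserved. They may be nonstationary and may depend on $\varepsilon$.

**Theorem 7.1 (Recovery under common shocks).** *Over this class, $\theta_g$ is uniformly consistently estimable if and only if (1.1) holds.*

*Proof.* Necessity follows from Proposition 4.2 with $s_t=0$. For sufficiency, discard observations so that $T\le n$. Since $B^k=\Gamma_k\Gamma_0^{-1}$ and $1/v$ is a uniform limit of polynomials on $[1,\kappa]$, it suffices to estimate $n^{-1}\operatorname{tr}(\Gamma_k\Gamma_0^j)$ for fixed $k,j$. These autocovariances are those of $z^\circ$.

Use $j+1$ blocks, with lengths and gaps proportional to $T$. Let $W$ be the symmetric part of $\hat\Gamma_k^{(0)}\hat\Gamma_0^{(1)}\cdots\hat\Gamma_0^{(j)}$. The estimator is the average of the eigenvalues of $W$ after clipping each to $[-n^{\eta/2},n^{\eta/2}]$.

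First suppose $s_t=0$. The data matrix is Gaussian with covariance at most $\kappa_1I$, so its norm is at most $C\sqrt n$ with probability tending to one. Then $\|W\|\le n^{o(1)}$ and no eigenvalue is clipped. Lemmas 2.4(ii) and 5.1 give consistency.

Now restore the common shocks. With probability tending to one, the data have polynomial size in $n$, and the terms of (7.1) with $i\ge h:=\lceil\log^2n\rceil$ are smaller than every power of $1/n$. Dropping these terms changes $W$ by $o(1)$ in norm, and hence the estimator by $o(1)$.

The remaining terms lie in a subspace of dimension at most $hn^{1-\eta}$. They change each sample autocovariance by a matrix of rank at most $2hn^{1-\eta}$, and $W$ by a matrix of rank at most $4(j+1)hn^{1-\eta}$. By interlacing, a symmetric perturbation of rank one changes the sum of the clipped eigenvalues by at most $2n^{\eta/2}$. The estimator therefore changes by at most $8(j+1)hn^{-\eta/2}\to0$. ∎

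## 8 Conclusion

The spectrum of an unknown nonlinear network can be learned before its links, but the saving in observations is smaller than every power of $n$. Spectral averages are consistently estimable exactly when $T\ge n^{1-o(1)}$. The threshold is the same for linear directed networks with standard shocks as for networks with an unknown response on every link.

Some questions remain open. The exact constant and the treatment of strong common shocks are established only for linear systems. We have not determined the limiting risk at the jumps $T\asymp n^{1-2/m}$, or the exact polynomial rate when $T/n$ tends to a constant below $C_0$. All upper bounds assume contraction in operator norm, which is stronger than a bound on the spectral radius.

## References

Acemoglu, D., Carvalho, V. M., Ozdaglar, A., and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. *Econometrica*, 80.

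Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43.

Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Annals of Statistics*, 47.

de Paula, Á., Rasul, I., and Souza, P. C. L. (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies*, 92.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Fanizza, M., O'Donnell, R., and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150.

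Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *Proceedings of SODA*.

Liu, H., Aue, A., and Paul, D. (2015). On the Marčenko–Pastur law for linear time series. *Annals of Statistics*, 43.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Namdari, J., Aue, A., and Paul, D. (2025). Spectral estimation for high-dimensional linear processes. arXiv:2504.10257.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proceedings of COLT*.

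Sz.-Nagy, B. (1953). Sur les contractions de l'espace de Hilbert. *Acta Scientiarum Mathematicarum*, 15.

Trefethen, L. N. and Embree, M. (2005). *Spectra and Pseudospectra*. Princeton University Press.

Vallarino, D. (2026). Identification and inference in nonlinear dynamic network models. arXiv:2604.04961.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22.

Zhou, H. H. and Raskutti, G. (2019). Non-parametric sparse additive auto-regressive network models. *IEEE Transactions on Information Theory*, 65.
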